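\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\ii}{\mathrm i}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Mean-Square Optimal Reconstruction Can Defeat Signature-based Classification: Sharp Rates and an Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature-based classifier for functional data acts on a reconstruction of each trajectory. Zeng and Jiang bound the resulting change in risk by the reconstruction error in total variation, which settles the case of linear interpolation. We determine how far such a guarantee extends to two linear reconstructions that are optimal in mean square: functional principal component analysis with $K$ components, and kriging on a grid of mesh $1/K$. Suppose that there are at least two channels and that the velocities are bounded in $L\log^\alpha L$, with $0\le\alpha\le1$. For both reconstructions, the worst-case error in the signature of order $p\ge2$ has exact order $(\log K)^{p(1-\alpha)-1}$, and the signature converges for every distribution if and only if $\alpha\ge1-1/p$. Below this threshold the failure can be complete. For any $P\ge p$ we construct a correctly specified logistic model of order $p$, with infinitely differentiable paths of length at most one and arbitrarily small Bayes error, in which no function of the reconstructed order-$P$ signature does appreciably better than a coin toss, for any large $K$. The positive results rest on a sharp stability inequality for signatures in a Hilbert norm.
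\end{abstract}

\section{Introduction}

Wearable sensors and similar instruments record several channels at finitely many times, whereas the statistical models built on them concern continuous trajectories. Some reconstruction therefore comes before feature extraction. Two standard choices in functional data analysis are multivariate functional principal component analysis (FPCA; \citealp{happ}) and best linear prediction from the observed values, or kriging, which underlies the method of \citet{yao}. Each minimizes the mean squared error among reconstructions of its kind.

Building on \citet{fermanian}, \citet{zeng} classify a trajectory $X$ with scalar covariates $z$ through the model
\begin{equation}\label{eq:model}
\Prob(y=1\mid X,z)=\sigma\big(\langle\beta,\bS_p(X)\rangle+z^\top\gamma\big),\qquad \sigma(u)=(1+e^{-u})^{-1}.
\end{equation}
Here $\bS_p(X)$ is the order-$p$ signature of the time-augmented path, and $p$ is selected from the data, up to a search bound $P$. In their Section~3.6 and Appendix~F they bound the change in risk caused by a reconstruction $\wh X$ by a stability constant times
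\begin{equation}\label{eq:zj}
\E\|X-\wh X\|_{1\text{-var}}.
\end{equation}
They show that \eqref{eq:zj} tends to zero for linear interpolation of absolutely continuous paths. For basis methods they point to two obstacles: the bias left by a fixed number $K$ of basis functions and, for FPCA, the error in the estimated eigenfunctions. They also caution that convergence in variation needs further assumptions.

Suppose that both obstacles are removed, so that the covariance is known and $K\to\infty$. Does the signature of the optimal reconstruction converge? If \eqref{eq:zj} fails to vanish, is that a weakness of the bound or of the classifier? Can refitting, or selecting a higher order, repair the damage?

Earlier work does not answer these questions. \citet{moor} found empirically that signature models are sensitive to the imputation method, Gaussian process imputation included. \citet{fvgauss} proved that Karhunen--Lo\`eve approximations converge as rough paths for a large class of Gaussian processes, using the independence of the scores. Recent quantitative results concern the truncation order \citep{horvath} and time discretization \citep{abijaber,ceylan,huber}. It is classical that one can change a limiting signature by deliberately inserting small loops into an approximation \citep{sussmann,frizober}, but here the approximation is dictated by the covariance. The closest estimates come from the Rademacher--Menshov theory of orthogonal series. Extending a result of \citet{lewko}, \citet{lyonsyang} bound the rough path norm of $n$ normalized orthogonal increments by $O(\log n)$, which gives $(\log n)^p$ at level $p$. In our problem the correct power for paths of bounded length is $p-1$, and this difference is what makes the threshold depend on $p$.

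We prove four results.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The order-$p$ signature is locally Lipschitz in a Hilbert norm with an optimal logarithmic weight. Unlike total variation, this norm is contracted in mean square by FPCA and kriging.
\item For velocities bounded in $L\log^\alpha L$, the worst-case signature error of either method has exact order $(\log K)^{p(1-\alpha)-1}$. This exceeds the error of linear interpolation by at least a factor $\log K$.
\item The signature converges for every distribution exactly when there is one channel or $\alpha\ge1-1/p$. No Gaussian assumption is needed, and \eqref{eq:zj} may diverge in this range.
\item Below the threshold, and in particular under the bounded-length assumption of \citet{zeng}, reconstruction can remove almost all information about the label from all orders up to $P$, even when every path is smooth.
\end{enumerate}

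Section~\ref{sec:sig} recalls signatures. Section~\ref{sec:main} states the results and sketches their proofs. Section~\ref{sec:ex} gives the basic example, and Section~\ref{sec:disc} discusses scope. Complete proofs are in the appendices.

\section{A Brief Overview of Signatures}\label{sec:sig}

Paths are continuous and of bounded variation. Unless stated otherwise they are defined on $[0,1]$ and start at the origin. A \emph{loop} also ends there. For $I=[s,t]$ we write $x_I=x_t-x_s$.

\paragraph{Definition.} Level $k$ of the signature is
\[
S^{(k)}(x)=\int_{t_1<\dots<t_k}dx_{t_1}\otimes\dots\otimes dx_{t_k},
\]
and $S_p=(1,S^{(1)},\dots,S^{(p)})$ is an element of the truncated tensor algebra. Each level carries the Euclidean norm. The sum of these norms, denoted $\|\cdot\|$, is submultiplicative. For a path in $\R^{d-1}$, with basis $e_1,\dots,e_{d-1}$, we add a time direction $e_0$ and put
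\[
\wt x_t=x_t+te_0,\qquad \bS_p(x)=S_p(\wt x).
\]

\paragraph{Key Properties.} We use the following standard facts \citep[Chapter~7]{fvbook}.
\begin{itemize}[leftmargin=*]
\item \textbf{Concatenation.} Signatures multiply under concatenation (Chen's identity), and time reversal gives the inverse. A path along a line with increment $v$ has signature $\exp v$. In particular, a loop along a line has signature $1$.
\item \textbf{Group structure.} $S_p(x)$ lies in $\exp\mathfrak g$, where $\mathfrak g$ is the free nilpotent Lie algebra of step $p$.
\item \textbf{Perturbation.} If $x$ has length $\ell$ and $\bar x-x$ has length $V$, then multilinearity gives
\begin{equation}\label{eq:pert}
\|S^{(k)}(x)\|\le\frac{\ell^k}{k!},\qquad \|S^{(k)}(\bar x)-S^{(k)}(x)\|\le\frac{(\ell+V)^k-\ell^k}{k!}.
\end{equation}
\end{itemize}

Our examples use the word $w=(1,\dots,1,2)$ of length $p$, together with
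\[
J(x)=\langle w,S_p(x)\rangle=\frac1{(p-1)!}\int (x^1_t)^{p-1}\,dx^2_t,\qquad \Lambda=\mathrm{ad}_{e_1}^{\,p-1}e_2 .
\]
The Lie element $\Lambda$ has degree $p$, and $\langle w,\Lambda\rangle=1$.

\section{The Main Results}\label{sec:main}

\subsection{The Model}

For $\alpha\ge0$, let $\mc V_\alpha$ be the set of absolutely continuous paths in $\R^{d-1}$ such that
\[
\int_0^1|\dot x_t|\log^\alpha(e+|\dot x_t|)\,dt\le1.
\]
We write $X\in\mc V_\alpha$ when a random path lies in this set almost surely. The case $\alpha=0$ is the setting of the interpolation result of \citet{zeng}. The bound $1$ is a normalization, since any other bound reduces to it on multiplying $X$ by a constant.

Let $\Q$ be the orthogonal projection of $L^2(\Prob)$ onto a finite-dimensional space containing the constants, and let $(\xi_i)$ be an orthonormal basis of that space. The associated reconstruction is
\[
\wh X_t=\Q X_t=\sum_i\xi_i\,\E[\xi_iX_t].
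\]
It is absolutely continuous and starts at the origin. We write $\wh X_K$ for either of the following two schemes.
\begin{itemize}[leftmargin=*]
\item \textbf{FPCA.} The space is spanned by $1$ and the first $K$ principal component scores of $X$ in $L^2([0,1];\R^{d-1})$, with ties broken arbitrarily. Then $\wh X_K$ is the truncated Karhunen--Lo\`eve expansion.
\item \textbf{Kriging.} The space is spanned by $1$ and the coordinates of $X_t$ for $t\in\mc G_K$. Here $\mc G_K$ is any deterministic partition of $[0,1]$ whose gaps lie between $K^{-2}$ and $K^{-1}$. Then $\wh X_K$ is the best affine predictor of $X$ from the observations.
\end{itemize}
The quantity of interest is
\[
\Delta_K=\|\bS_p(\wh X_K)-\bS_p(X)\|.
\]
Throughout, $p\ge2$ and $\kappa=p(1-\alpha)-1$.

\subsection{Stability in a Hilbert Norm}

Let $\mc D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals, and define
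\begin{equation}\label{eq:norm}
\|x\|_{(p)}^2=\sum_{j\ge0}(j+1)^{1-2/p}\sum_{I\in\mc D_j}|x_I|^2 .
\end{equation}

\begin{theorem}[Hilbertian Stability]\label{thm:stab}
There is a constant $C_p$ such that, for all paths $x,\bar x$ of finite norm \eqref{eq:norm} and all $1\le k\le p$,
\[
\|S^{(k)}(x)-S^{(k)}(\bar x)\|\le C_p\big(\|x\|_{(p)}+\|\bar x\|_{(p)}\big)^{k-1}\|x-\bar x\|_{(p)} .
\]
\end{theorem}

\begin{remark}
The exponent $1-2/p$ cannot be lowered, even for planar paths; see the end of Appendix~\ref{app:thr}. For $p=2$ the underlying estimate is the familiar dyadic bound on the area, as in inequality~(23) of \citet{lyonsyang}. The proof in Appendix~\ref{app:stab} carries it to higher levels by giving each level its own weight.
\end{remark}

\subsection{The Sharp Rate}

\begin{theorem}[Worst-Case Signature Error]\label{thm:rate}
Let $d\ge3$ and $0\le\alpha\le1$. There are positive constants $c,C,K_0$, depending only on $p,d,\alpha$, such that the following hold for both schemes and all $K\ge K_0$.
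\begin{enumerate}[label=(\arabic*),leftmargin=*,nosep]
\item Every $X\in\mc V_\alpha$ satisfies $\Prob\big(\Delta_K>Cu^p(\log K)^\kappa\big)\le u^{-2}$ for all $u\ge1$.
\item Some $X\in\mc V_\alpha$, depending on $K$, satisfies $\Prob\big(\Delta_K\ge c(\log K)^\kappa\big)\ge3/4$.
\item For every path in $\mc V_\alpha$, linear interpolation on $\mc G_K$ changes $\bS_p$ by at most $C(\log K)^{-2\alpha}$.
\end{enumerate}
\end{theorem}

\begin{remark}
At every time point, kriging is at least as accurate in mean square as linear interpolation of the same observations. Yet its worst-case signature error is larger by a factor of order at least $(\log K)^{1+(p-2)(1-\alpha)}$.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:rate}.}
At coarse time scales, mean-square accuracy makes $\wh X_K$ close to $X$. At very fine scales the finite rank of $\Q$ makes $\wh X_K$ regular. About $\log K$ scales remain, and at each of them the increments have $\ell^2$ norm of order at most $(\log K)^{-\alpha}$. The inequality behind Theorem~\ref{thm:stab} sums their contributions. Parts (1) and (3) are proved in Appendix~\ref{app:rate}, and part (2) in Section~\ref{sec:ex}.

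\subsection{The Threshold for Consistency}

\begin{theorem}[Exact Threshold]\label{thm:thr}
Let $d\ge2$ and $\alpha\ge0$, and fix either scheme. Then $\Delta_K\to0$ in probability for every $X\in\mc V_\alpha$ if and only if $d=2$ or $\alpha\ge1-1/p$.
\end{theorem}

\begin{remark}
Consider a bounded loss that is Lipschitz in the score, such as the logistic loss of a clipped score. Uniformly over $\|(\beta,\gamma)\|_1\le r$, reconstruction changes the risk in \eqref{eq:model} by at most a constant times $\E\min(1,r\Delta_K)$. So the risks converge uniformly in the stated range. With two or more channels and $\alpha<1$, the orders $p\ge2$ whose signatures always converge are exactly those with $p\le1/(1-\alpha)$.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:thr}.}
At $\alpha=1-1/p$ the class $\mc V_\alpha$ is bounded in the norm \eqref{eq:norm}. The projection $1-\Q$ contracts each term of that norm in mean square, so dominated convergence and Theorem~\ref{thm:stab} apply. Necessity follows from the next theorem. Details are in Appendix~\ref{app:thr}.

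\subsection{Loss of the Label below the Threshold}

\begin{theorem}[Failure of Every Classifier]\label{thm:label}
Let $d\ge3$, $2\le p\le P$, $0\le\alpha<1-1/p$ and $\varepsilon>0$. There is a distribution of $(X,y)$, with $X\in\mc V_\alpha\cap C^\infty[0,1]$ almost surely, that has the following properties.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Model \eqref{eq:model} holds at order $p$, with $\gamma=0$, and at no lower order. The Bayes error is at most $\varepsilon$. The error of the Bayes rule applied to the linear interpolant on $\mc G_K$ tends to the Bayes error.
\item For both schemes, all sufficiently large $K$ and every measurable $f$,
\[
\Prob\big(f(\bS_P(\wh X_K))\ne y\big)\ge\tfrac12-\varepsilon .
\]
\item For both schemes and every $\kappa'<\kappa$, the quantities $|J(\wh X_K)|/(\log K)^{\kappa'}$ and $\|\wh X_K\|_\infty$ tend to infinity in probability.
\end{enumerate}
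\end{theorem}

\begin{remark}
One distribution serves both schemes, all admissible grids and all large $K$. Since $f$ is arbitrary, part (2) covers any training sample, penalty, feature standardization and selected order $\wh p\le P$. Part (3) also shows that Theorem~\ref{thm:thr} cannot be obtained from \eqref{eq:zj}. Indeed, let $1-1/p\le\alpha<1$ and apply Theorem~\ref{thm:label} at an order larger than $1/(1-\alpha)$. Then \eqref{eq:zj} diverges, although the order-$p$ signature converges.
\end{remark}

\begin{remark}
The distribution has to depend on $P$. The moments $\int(1-t)^jX^i_t\,dt/j!$ are signature coordinates, they determine $X$, and both schemes recover them in $L^2$ by Lemma~\ref{lem:ms}. Bounded continuous functions of finitely many moments approximate $\Prob(y=1\mid X)$ in $L^1$. Hence, for a fixed distribution, plug-in rules of high enough order come arbitrarily close to the Bayes error.
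\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:label}.}
The label is encoded by a shift of the signature in the direction $\Lambda$. Independent nuisance blocks, modelled on Section~\ref{sec:ex}, are placed near time zero. They are staggered so that, for each large $K$, one block has exactly its positive frequencies reconstructed. A linear filter confines the resulting error to the direction $\Lambda$ at all levels up to $P$. The error is large and diffuse, so it hides the shift. Each true path contains only finitely many of the sharp steps, which keeps it smooth. The proof is in Appendix~\ref{app:label}.

\section{An Explicit Example}\label{sec:ex}

\paragraph{A Step and Its Conjugate.}
Keeping only the positive frequencies of a step creates a logarithmic spike. The same property of the conjugate function lies behind Menshov's divergent orthogonal series \citep{kashin}. In the plane, it turns motion along a line into a long loop.

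Identify the span of $e_1,e_2$ with $\mathbb C$, and set all other channels to zero. For $N\ge8$ and $0<|k|\le N$, put
\[
c_k=\frac1k\Big(1-\frac{|k|}{N+1}\Big),\qquad A(\tau)+\ii B(\tau)=\sum_{k=1}^Nc_ke^{\ii k\tau}.
\]
Fix a smooth $\chi\ge0$ on $[0,4\pi]$ that vanishes near both ends and satisfies $\chi(\tau)^2+\chi(\tau+2\pi)^2=1$ on $[0,2\pi]$. Let $\zeta=Re^{\ii\Phi}$ be uniform on the unit disc, and let $U$ be independent and uniform on $[0,2\pi]$. For $\iota=(k,l)$ with $l\in\{0,1\}$, define real random variables $\xi_\iota$ and loops $g_\iota$ by
\[
\xi_{k,0}+\ii\xi_{k,1}=2\zeta e^{-\ii kU},\qquad g_{k,l}(\tau)=\tfrac12\,\ii^lc_k\chi(\tau)e^{\ii k\tau}.
\]
Call $\iota$ \emph{positive} or \emph{negative} according to the sign of $k$. Then
\[
Z:=\sum_\iota\xi_\iota g_\iota=2\ii\zeta\chi\,B(\cdot-U),\qquad Z^+:=\sum_{\iota\text{ positive}}\xi_\iota g_\iota=\zeta\chi\,(A+\ii B)(\cdot-U).
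\]

\begin{lemma}\label{lem:loop}
The following hold, with constants depending only on $p$ and $\chi$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item The $\xi_\iota$ are centred and orthonormal, and $|\xi_\iota|\le2$. The $g_\iota$ have speed at most $C$ and are orthogonal in $L^2([0,4\pi];\R^2)$, with $\|g_{k,l}\|_{L^2}^2=\pi c_k^2/2$.
\item $Z$ has length at most $C$ and speed at most $CN$, and $J(Z)=0$.
\item $\|Z^+\|_\infty\ge cR\log N$. Moreover $J(Z^+)=R^pD$, where $D$ is a function of $(\Phi,U)$ and, almost surely,
\[
|D|\ge c|\cos\Phi|^{p-2}(\log N)^{p-1}-C(\log N)^{p-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variables $\omega_k=\zeta e^{-\ii kU}$ are centred, with $\E\omega_k\omega_{k'}=0$ and $\E\omega_k\bar\omega_{k'}=\delta_{kk'}/2$. Also $\int_0^{4\pi}\chi^2e^{\ii(k-k')\tau}d\tau=2\pi\delta_{kk'}$ and $|kc_k|\le1$.

(b) We have $B'=(\mc F_N-1)/2$, where the Fej\'er kernel satisfies $0\le\mc F_N\le N+1$ and $\int_0^{2\pi}\mc F_N=2\pi$. Hence $\int_0^{2\pi}|B'|\le2\pi$, $|B|\le\pi$ and $|B'|\le N$. Finally, $Z$ is a loop along a line.

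(c) The function $A$ is a Fej\'er mean of $-\log|2\sin(\tau/2)|$. Therefore $A\ge-\log2$ and $\int_0^{2\pi}|A|^{p-1}\le C$. Clearly $|A|\le1+\log N$. For $|\tau|\le1/(N+1)$ and $k\le N$ we have $\cos k\tau\ge1/2$, so
\begin{equation}\label{eq:spike}
A(\tau)\ge\tfrac14\log N,\qquad \mc F_N(\tau)\ge\tfrac12(N+1).
\end{equation}
Evaluating $Z^+$ at $U$ and at $U+2\pi$ gives the first claim.

Put $A_*=\chi A(\cdot-U)$, $B_*=\chi B(\cdot-U)$ and $x=e^{\ii\Phi}(A_*+\ii B_*)$, so that $D=J(x)$. When $\cos\Phi\ne0$,
\[
x^1=A_*\cos\Phi-B_*\sin\Phi,\qquad x^2=(B_*+x^1\sin\Phi)/\cos\Phi .
\]
Exact differentials integrate to zero along a loop, so
\[
(p-1)!\,D=\sum_{j=1}^{p-1}\binom{p-1}j(\cos\Phi)^{j-1}(-\sin\Phi)^{p-1-j}\int A_*^jB_*^{p-1-j}\,dB_* .
\]
The total variation of $B_*$ is at most $C$, so the terms with $j\le p-2$ are $O((\log N)^{p-2})$. The integral with $j=p-1$ equals
\[
\frac12\int_0^{2\pi}\big(\chi(\tau)^p+\chi(\tau+2\pi)^p\big)\,(A^{p-1}\mc F_N)(\tau-U)\,d\tau+O(1).
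\]
The weight in parentheses lies in $[2^{1-p/2},1]$, and $A^{p-1}\ge-1$ everywhere. By \eqref{eq:spike}, this expression is at least $c(\log N)^{p-1}-C$.
\end{proof}

\paragraph{Making the Reconstruction Keep Half of the Frequencies.}
We run $Z$ in a very short time window. Elsewhere in the path we display its positive coefficients as small bumps, which we call \emph{markers}. Both schemes read the markers and predict the window from them.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(2)]
Let $N=\lfloor K/8\rfloor$ and $h=(\log K)^{-\alpha}$. On $[0,K^{-4}]$ put $X_t=hZ(4\pi K^4t)$. Divide $[1/3,2/3]$ into $2N$ equal cells, one for each positive $\iota$. On that cell put $X_t=\xi_\iota\,\mathrm{dist}(t,\partial\,\mathrm{cell})\,e_1$. Divide $[2/3,1]$ into $K-2N$ equal cells and do the same there, with independent random signs as coefficients. Elsewhere put $X=0$.

In the first window the length is at most $Ch$ and the speed is at most $CK^5$. Outside it the speed is at most $2$. So a fixed multiple of $X$ lies in $\mc V_\alpha$.

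By Lemma~\ref{lem:loop}(a), $X$ is a sum of orthogonal functions with centred orthonormal coefficients, and this is its Karhunen--Lo\`eve expansion. The $K$ functions that contain a bump have squared norm at least $(3K)^{-3}/12$. The others belong to the negative indices and have squared norm at most $CK^{-4}$. For large $K$, FPCA therefore keeps exactly the former. For kriging, every cell of $[1/3,2/3]$ has a grid point in its interior, while $(0,K^{-4}]$ contains none.

In both cases $\Q\xi_\iota=\xi_\iota$ for positive $\iota$, and $\Q\xi_\iota=0$ for negative $\iota$. So $\wh X_K$ traverses $hZ^+$ in the first window, and its second coordinate vanishes elsewhere. Thus $J(\wh X_K)-J(X)=h^pR^pD$. Choose $c_0>0$ with $\Prob(R\ge c_0,\ |\cos\Phi|\ge c_0)\ge3/4$ and apply Lemma~\ref{lem:loop}(c).
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Choice of Reconstruction.}
These results support the preference of \citet{zeng} for linear interpolation, for a reason that survives exact knowledge of the covariance and $K\to\infty$. Interpolation never increases the length of a path. FPCA and kriging only contract second moments, and bounded length falls just short of the Hilbert norm that controls the signature.

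\paragraph{Signature Order Selection.}
The guarantee after optimal linear reconstruction has a critical order, $1/(1-\alpha)$, which does not depend on the sample size. When the velocities are bounded in $L\log L$, and in particular when they are uniformly bounded, every order converges.

\paragraph{Limitations and Future Work.}
The divergence is logarithmic and the examples are worst-case constructions. We do not claim that the effect is visible in typical data. The lower bounds use joint FPCA and kriging across channels, and we have not treated estimated covariances. Our positive statement about risk concerns bounded losses. The unclipped logistic loss would in addition require uniform integrability of the reconstructed signature.

\begin{thebibliography}{99}
\small
\bibitem[Abi Jaber et~al.(2026)]{abijaber} E.~Abi Jaber, D.~Bastide, R.~P\'echeul and C.~Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
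\bibitem[Ceylan and Pr\"omel(2026)]{ceylan} M.~Ceylan and D.~J. Pr\"omel. Global universality via discrete-time signatures. arXiv:2603.09773, 2026.
\bibitem[Fermanian(2022)]{fermanian} A.~Fermanian. Functional linear regression with truncated signatures. \emph{J. Multivariate Anal.} 192, 2022.
\bibitem[Friz and Oberhauser(2009)]{frizober} P.~Friz and H.~Oberhauser. Rough path limits of the Wong--Zakai type with a modified drift term. \emph{J. Funct. Anal.} 256, 2009.
\bibitem[Friz and Victoir(2010a)]{fvgauss} P.~Friz and N.~Victoir. Differential equations driven by Gaussian signals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 2010.
\bibitem[Friz and Victoir(2010b)]{fvbook} P.~Friz and N.~Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem[Happ and Greven(2018)]{happ} C.~Happ and S.~Greven. Multivariate functional principal component analysis for data observed on different (dimensional) domains. \emph{J. Amer. Statist. Assoc.} 113, 2018.
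\bibitem[Horvath et~al.(2026)]{horvath} B.~Horvath, W.~Su, W.~Su, B.~Wang and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem[Huber(2026)]{huber} F.~Huber. Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence. arXiv:2611.08588, 2026.
\bibitem[Jakubczyk and Sontag(1990)]{jakubczyk} B.~Jakubczyk and E.~D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J. Control Optim.} 28, 1990.
\bibitem[Kashin and Saakyan(1989)]{kashin} B.~S. Kashin and A.~A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem[Lewko and Lewko(2012)]{lewko} A.~Lewko and M.~Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. \emph{J. Funct. Anal.} 262, 2012.
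\bibitem[Lyons and Yang(2013)]{lyonsyang} T.~J. Lyons and D.~Yang. The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example: an improvement of Menshov--Rademacher theorem. \emph{J. Funct. Anal.} 265, 2013. Numbering as in arXiv:1109.1072.
\bibitem[Moor et~al.(2020)]{moor} M.~Moor, M.~Horn, C.~Bock, K.~Borgwardt and B.~Rieck. Path imputation strategies for signature models of irregular time series. arXiv:2005.12359, 2020.
\bibitem[Sussmann(1991)]{sussmann} H.~J. Sussmann. Limits of the Wong--Zakai type with a modified drift term. In \emph{Stochastic Analysis}, Academic Press, 1991.
\bibitem[Yamabe(1950)]{yamabe} H.~Yamabe. On an arcwise connected subgroup of a Lie group. \emph{Osaka Math. J.} 2, 1950.
\bibitem[Yao et~al.(2005)]{yao} F.~Yao, H.-G. M\"uller and J.-L. Wang. Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 2005.
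\bibitem[Yoshida(1990)]{yoshida} H.~Yoshida. Construction of higher order symplectic integrators. \emph{Phys. Lett. A} 150, 1990.
\bibitem[Zeng and Jiang(2025)]{zeng} P.~Zeng and S.~Jiang. Adaptively truncated signature-based logistic regression for semi-parametric functional classification. arXiv:2507.06637, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

We prove the basic inequality for general nested partitions, since Appendix~\ref{app:rate} needs it in that form.

\begin{lemma}\label{lem:tree}
Let $\mc P_0,\mc P_1,\dots$ be partitions of $[0,1]$ with mesh tending to zero, where $\mc P_{j+1}$ splits each interval of $\mc P_j$ in two. For a path $x$, put $a_j^2=\sum_{I\in\mc P_j}|x_I|^2$. Then, for every $p\ge2$,
\[
\sum_{I\in\mc P_0}\|S^{(p)}(x|_I)\|\le C_p\Big(\sum_{j\ge0}(j+1)^{1-2/p}a_j^2\Big)^{p/2}.
\]
\end{lemma}

\begin{proof}
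Put $s_1(j)=a_j$, and $s_k(j)=\sum_{I\in\mc P_j}\|S^{(k)}(x|_I)\|$ for $k\ge2$. For every $k\ge1$, the $\ell^2$ norm of $(\|S^{(k)}(x|_I)\|)_{I\in\mc P_j}$ is at most $s_k(j)$. Chen's identity and the Cauchy--Schwarz inequality give, for $k\ge2$,
\[
s_k(j)\le s_k(j+1)+q_k(j+1),\qquad q_k(l):=\sum_{i=1}^{k-1}s_i(l)s_{k-i}(l).
\]
By \eqref{eq:pert} and continuity of arc length, $s_k(j)\to0$ as $j\to\infty$. Hence $s_k(j)\le\sum_{l>j}q_k(l)$.

For $1\le k<p$, put $n_k^2=\sum_j(j+1)^{1-2k/p}s_k(j)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_l(l+1)^{1-k/p}q_k(l)\le\sum_{i=1}^{k-1}n_in_{k-i}\qquad(2\le k\le p).
\end{equation}
For $2\le k<p$ we have $\sum_{j<l}(j+1)^{1-2k/p}\le\frac p2(l+1)^{2-2k/p}$. Minkowski's inequality and \eqref{eq:cs} therefore give
\[
n_k\le\sum_lq_k(l)\Big(\sum_{j<l}(j+1)^{1-2k/p}\Big)^{1/2}\le\sqrt{p/2}\,\sum_{i=1}^{k-1}n_in_{k-i}.
\]
By induction, $n_k\le C_pn_1^k$ for all $k<p$. Finally, \eqref{eq:cs} with $k=p$ gives $s_p(0)\le C_pn_1^p$.
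\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Since $\|x\|_{(k)}\le\|x\|_{(p)}$, the lemma gives $\|S^{(k)}(x)\|\le C_p\|x\|_{(p)}^k$ for $2\le k\le p$. The case $k=1$ is immediate.

Let $x\ne\bar x$, and put $M=\|x\|_{(p)}+\|\bar x\|_{(p)}$ and $\delta=\|x-\bar x\|_{(p)}\le M$. The map $t\mapsto S^{(k)}(x+t(\bar x-x))$ is a polynomial of degree at most $k$. It is bounded by $C_p(2M)^k$ for $|t|\le M/\delta$. By Markov's inequality for polynomials, its derivative on that interval has norm at most $k^2C_p(2M)^k\delta/M$. Integrating over $0\le t\le1$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Part (2) was proved in Section~\ref{sec:ex}. Constants in this appendix and the next depend only on $p,d,\alpha$.

\begin{lemma}\label{lem:orlicz}
Let $x\in\mc V_\alpha$, and let $\ell(I)$ be the length of $\wt x$ on $I$. Every partition $\mc P$ of mesh at most $\delta\le1$ satisfies
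\[
\sum_{I\in\mc P}\ell(I)^2\le C\log^{-2\alpha}(e/\delta).
\]
If $\alpha>0$, then also $\sum_j(j+1)^{2\alpha-1}\sum_{I\in\mc D_j}\ell(I)^2\le C$.
\end{lemma}

\begin{proof}
Put $H(\delta)=\int|\dot x|\,1\{|\dot x|>\delta^{-1/2}\}\,dt$, so that $H(\delta)\le\log^{-\alpha}(e+\delta^{-1/2})$. Bound $\ell(I)$ by the sum of $|I|$, the length covered at speed at most $\delta^{-1/2}$, and the remaining length. This gives
\[
\Big(\sum_{I\in\mc P}\ell(I)^2\Big)^{1/2}\le\delta^{1/2}+\delta^{1/4}+H(\delta),
\]
which proves the first claim. For the second, note that
\[
\sum_j(j+1)^{2\alpha-1}H(2^{-j})^2\le C\sum_j(j+1)^{\alpha-1}H(2^{-j})=C\int|\dot x|\sum_{j:\,2^{j/2}<|\dot x|}(j+1)^{\alpha-1}\,dt.
\]
The inner sum is at most $C\log^\alpha(e+|\dot x|)$.
\end{proof}

\begin{lemma}\label{lem:ms}
Let $X\in\mc V_0$ and $\epsilon_K(t)=\|X_t-\Q X_t\|_{L^2(\Prob)}$. For both schemes, $\Q$ has rank at most $CK^2$ and $\int_0^1\epsilon_K^2\,dt\le C/K$. Moreover $\epsilon_K(t)\to0$ for every $t$.
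\end{lemma}

\begin{proof}
The rank bound is clear. On a partition of mesh $\delta$, replace $X$ on each interval by its value at the left endpoint. Since $X$ has length at most one, the squared $L^2[0,1]$ error is at most $\delta$.

Kriging is at least as good in mean square as this predictor on $\mc G_K$. FPCA is optimal among projections onto affine subspaces of dimension at most $K$, and these include the step functions on $\lfloor K/(d-1)\rfloor$ equal intervals. This proves the integral bound. Finally,
\begin{equation}\label{eq:equi}
|\epsilon_K(t)-\epsilon_K(s)|\le\|X_t-X_s\|_{L^2(\Prob)},
\end{equation}
so the $\epsilon_K$ are equicontinuous and tend to zero pointwise.
\end{proof}

Write $L=\log K$.

\paragraph{Step 1: Comparison with a polygon.}
Let $x^\circ$ be the linear interpolant of a path $x$ on a partition $\mc P$, and let $\ell^\circ$ be its length. Put
\[
r_k=\sum_{I\in\mc P}\big\|S^{(k)}(x|_I)-x_I^{\otimes k}/k!\big\|,
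\]
so that $r_1=0$. In Chen's identity, write each factor as $\exp(x_I)$ plus a remainder and expand. The norm of $S^{(k)}(x)-S^{(k)}(x^\circ)$ is then at most the coefficient of $z^k$ in $e^{\ell^\circ z}\big(\exp(\sum_{i\ge2}r_iz^i)-1\big)$. Hence
\begin{equation}\label{eq:poly}
\|S_p(x)-S_p(x^\circ)\|\le\sum(\ell^\circ)^{k_0}\,r_{k_1}\cdots r_{k_m},
\end{equation}
where the sum is over $m\ge1$, $k_0\ge0$ and $k_1,\dots,k_m\ge2$ with $k_0+\dots+k_m\le p$.

Take $x=\wt X$ and a partition of mesh at most $2K^{-1/4}$. Then $\ell^\circ\le2$, and $r_k\le CL^{-2\alpha}$ by \eqref{eq:pert} and Lemma~\ref{lem:orlicz}. Thus
\begin{equation}\label{eq:true}
\|\bS_p(X)-\bS_p(X^\circ)\|\le CL^{-2\alpha}.
\end{equation}
This proves part (3).

\paragraph{Step 2: Coarse scales.}
Let $M=\lceil K^{1/4}\rceil$. By Lemma~\ref{lem:ms}, each interval $((i-1)/M,i/M)$ contains a point $t_i$ with $\epsilon_K(t_i)^2\le CM/K$. Let $\mc P_0$ have the points $0,t_1,\dots,t_M,1$. Its mesh is at most $2/M$.

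We have $\epsilon_K(0)=0$ and $\sum_i\epsilon_K(t_i)\le CK^{-1/8}$. By \eqref{eq:equi} and Lemma~\ref{lem:orlicz}, also $\epsilon_K(1)\le CL^{-\alpha}$. Let $X^\circ$ and $\wh X^\circ$ be the interpolants of $X$ and $\wh X_K$ on $\mc P_0$, and let $V$ be the length of their difference. It follows that $\E V^2\le CL^{-2\alpha}$.

\paragraph{Step 3: Fine scales.}
Let $\Xi=(\sum_i\xi_i^2)^{1/2}$, where $(\xi_i)$ is an orthonormal basis of the range of $\Q$. Define a deterministic atomless measure by
\[
\omega(I)=|I|+\E\Big[\Xi\int_I|\dot X_t|\,dt\Big].
\]
Its total mass is at most $CK$, by the rank bound. Moreover,
\[
\|\Q X_I\|_{L^2(\Prob)}=\Big(\sum_i|\E\xi_iX_I|^2\Big)^{1/2}\le\E[\Xi|X_I|].
\]
Obtain $\mc P_{j+1}$ by splitting each interval of $\mc P_j$ into two of equal $\omega$-measure. The mesh tends to zero, because $|I|\le\omega(I)$.

Let $a_j$ be as in Lemma~\ref{lem:tree}, for the time augmentation of $\wh X_K$. Then
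\[
\E a_j^2\le C\min\big(L^{-2\alpha},\,K^22^{-j}\big).
\]
The first bound holds by Lemma~\ref{lem:orlicz}, because $\Q$ is a contraction. The second holds because $\E a_j^2\le\sum_{I\in\mc P_j}\omega(I)^2$. Put $A_k^2=\sum_j(j+1)^{1-2/k}a_j^2$. Splitting the sum at $j=3\log_2K$ gives
\[
\E A_k^2\le CL^{2-2/k-2\alpha}\qquad(2\le k\le p).
\]

\paragraph{Step 4: Conclusion.}
By Chebyshev's inequality, with probability at least $1-u^{-2}$ we have $V\le CuL^{-\alpha}$ and $A_k\le CuL^{1-1/k-\alpha}$ for all $2\le k\le p$. On this event apply \eqref{eq:poly} to the augmented reconstruction and $\mc P_0$. Here $\ell^\circ\le2+V\le Cu$. By Lemma~\ref{lem:tree},
\[
r_k\le CA_k^k+a_0^k\le Cu^kL^{k(1-\alpha)-1}.
\]
Since $\alpha\le1$ and $m\ge1$, every term of \eqref{eq:poly} is at most $Cu^pL^\kappa$.

Next, \eqref{eq:pert} gives $\|\bS_p(\wh X^\circ)-\bS_p(X^\circ)\|\le Cu^pL^{-\alpha}$. Finally we add \eqref{eq:true}. As $\kappa+\alpha=(p-1)(1-\alpha)\ge0$, all three errors are at most $Cu^pL^\kappa$. This proves part (1). \qed

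\section{Proof of Theorem \ref{thm:thr}}\label{app:thr}

\paragraph{The case $\alpha\ge1-1/p$.}
The classes $\mc V_\alpha$ decrease in $\alpha$, so we may take $\alpha=1-1/p$. Then $2\alpha-1=1-2/p$, and Lemma~\ref{lem:orlicz} gives $\|\wt X\|_{(p)}\le C$. Consider
\[
\E\|X-\wh X_K\|_{(p)}^2=\sum_j(j+1)^{1-2/p}\sum_{I\in\mc D_j}\E|(1-\Q)X_I|^2 .
\]
Each expectation on the right tends to zero by Lemma~\ref{lem:ms}, and is at most $\E|X_I|^2$. By dominated convergence the sum tends to zero. Theorem~\ref{thm:stab}, applied to the augmented paths, gives $\Delta_K\to0$ in probability.

\paragraph{The case $d=2$.}
For a scalar path $x$, the coordinate of $\bS_p(x)$ at the word $1^{m_0}0\,1^{m_1}\cdots0\,1^{m_k}$ is
\[
\int_{t_1<\dots<t_k}\prod_{i=0}^k\frac{(x_{t_{i+1}}-x_{t_i})^{m_i}}{m_i!}\,dt_1\cdots dt_k,\qquad t_0=0,\quad t_{k+1}=1.
\]
It is continuous in $(x,x_1)\in L^p[0,1]\times\R$. The endpoint of $\wh X_K$ converges by Lemma~\ref{lem:ms}, so it suffices to prove convergence in $L^p[0,1]$.

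Let $s=\frac12-\frac1{2p}$. A path of length at most one satisfies $\int_0^{1-h}|x_{t+h}-x_t|^2dt\le h$, and hence
\[
\iint|x_t-x_{t'}|^2\,|t-t'|^{-1-2s}\,dt\,dt'\le C.
\]
The same dominated convergence argument gives $\E\|X-\wh X_K\|_{H^s}^2\to0$. The Sobolev embedding $H^s(0,1)\subset L^{2p}(0,1)$ completes this case.

\paragraph{Necessity.}
If $d\ge3$ and $\alpha<1-1/p$, then $\kappa>0$. Theorem~\ref{thm:label}(3) gives an $X\in\mc V_\alpha$ with $\Delta_K\to\infty$ in probability. \qed

\paragraph{Sharpness of Theorem~\ref{thm:stab}.}
Suppose that the theorem held for planar paths with an exponent $b<1-2/p$ in \eqref{eq:norm}. Choose $0<\alpha<1-1/p$ with $2\alpha-1\ge b$. The first argument above would give $J(\wh X_K)\to J(X)$ in probability for every planar $X\in\mc V_\alpha$. This contradicts Theorem~\ref{thm:label}(3).

\section{Proof of Theorem \ref{thm:label}}\label{app:label}

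Only the letters $e_0,e_1,e_2$ occur below, and all tensors are truncated at level $P$. Constants may now depend on $P$.

The first lemma isolates one Lie coordinate by concatenating rescaled copies of a loop, in the spirit of composition methods for differential equations \citep{yoshida}. It uses the theorem of \citet{yamabe} that a path-connected subgroup of a Lie group is a connected Lie subgroup. In a simply connected nilpotent group, such a subgroup equals $\exp\mathfrak h$ for a subalgebra $\mathfrak h$.

\begin{lemma}[A Linear Filter]\label{lem:filter}
There is a linear map $\mc W$ from planar loops on $[0,4\pi]$ to planar loops on $[0,1]$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $\mc Wx$ is a concatenation of finitely many copies of $x$ on intervals of equal length. Each copy is multiplied by a fixed diagonal matrix and is possibly reversed.
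\item $\mc W$ is a positive multiple of an $L^2$ isometry, and $\|\mc Wx\|_\infty\ge c\|x\|_\infty$.
\item $S_P(\mc Wx)=\exp(J(x)\Lambda)$ for every loop $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak f$ be the free Lie algebra on symbols $z_{m,n}$ of bidegree $(m,n)$, for $1\le m+n\le P$, modulo terms of total degree greater than $P$. Put $z(s,t)=\sum s^mt^nz_{m,n}$. The elements $\exp z(s,t)$, $(s,t)\in\R^2$, generate a path-connected subgroup $\exp\mathfrak h$ of $\exp\mathfrak f$. The vector space $\mathfrak h$ contains every $z(s,t)$, and hence contains $z_{p-1,1}$. So there is a finite identity
\begin{equation}\label{eq:word}
\exp z_{p-1,1}=\prod_j\exp\big(\pm z(s_j,t_j)\big).
\end{equation}
Let $\mc Wx$ concatenate the loops $\mathrm{diag}(s_j,t_j)x$, reversed where the sign is negative. In \eqref{eq:word}, substitute for $z_{m,n}$ the part of $\log S_P(x)$ that has degree $m$ in $e_1$ and degree $n$ in $e_2$. The right side becomes $S_P(\mc Wx)$.

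Since $x$ is a loop, every word occurring in $S_P(x)-1$ contains $e_2$. So $\log S_P(x)$ and $S_P(x)$ agree on words with exactly one $e_2$. For $m+n=p-1$, the coefficient of $e_1^me_2e_1^n$ is
\[
\int\frac{(x^1_t)^m(-x^1_t)^n}{m!\,n!}\,dx^2_t=(-1)^n\binom{p-1}mJ(x).
\]
Thus the part of bidegree $(p-1,1)$ is $J(x)\Lambda$, which proves (c).

Finally, append one copy with matrix $\mathrm{diag}(s,0)$ or $\mathrm{diag}(0,t)$, chosen so that $\sum s_j^2=\sum t_j^2$. This copy is a loop along a line, so (c) is unaffected. Now $\sum_j|\mathrm{diag}(s_j,t_j)v|^2$ is a fixed positive multiple of $|v|^2$, which gives (b).
\end{proof}

Let $\mathfrak g$ be the free nilpotent Lie algebra of step $P$ on $e_0,e_1,e_2$. Let $\mathfrak g_0$ be the ideal of elements whose $e_0$ coordinate is zero, and put $G_0=\exp\mathfrak g_0$. The second lemma is an accessibility statement of a standard kind \citep{jakubczyk}.

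\begin{lemma}[Prescribing the Signature]\label{lem:section}
There are a finite-dimensional space $\mc Y$ of smooth planar paths vanishing on $[0,1/2]$, a compact neighbourhood $O$ of $1$ in $G_0$, an element $g_*\in\exp\mathfrak g$ and a continuous map $\Upsilon:O\to\mc Y$ such that
\[
\bS_P\big(\Upsilon(g)|_{[1/2,1]}\big)=\exp(-e_0/2)\,g\,g_*\qquad(g\in O).
\]
\end{lemma}

\begin{proof}
For a finite sequence $\mathbf x=(x_1,\dots,x_M)$ in $\R^2$, put $\phi(\mathbf x)=\prod_i\exp(e_0+x_i)$. Let $E(\mathbf x)\subset\mathfrak g_0$ be the image of the differential of $\phi$ at $\mathbf x$, multiplied on the right by $\phi(\mathbf x)^{-1}$. For concatenated sequences,
\[
E(\mathbf x\mathbf x')=E(\mathbf x)+\mathrm{Ad}_{\phi(\mathbf x)}E(\mathbf x').
\]
Let $E$ be the sum of all the spaces $E(\mathbf x')$, and choose $\mathbf x$ with $\dim E(\mathbf x)$ maximal. Then $\mathrm{Ad}_{\phi(\mathbf x)}E\subset E(\mathbf x)\subset E$, so $E(\mathbf x)=E$.

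The same identity shows that $E$ is invariant under the unipotent map $\mathrm{Ad}_{\exp(e_0+x)}$, for each $x\in\R^2$. It is then invariant under the logarithm $\mathrm{ad}_{e_0+x}$, and so it is an ideal. It contains elements congruent to $e_1$ and $e_2$ modulo $[\mathfrak g,\mathfrak g]$. The nilpotent algebra $\mathfrak g/E$ is therefore generated by one element, which forces $E=\mathfrak g_0$.

The automorphism $e_0\mapsto e_0/(2M)$ turns $\phi(\mathbf x)$ into the augmented signature of $\sum_ix_i\varrho_i$ on $[1/2,1]$. Here $\varrho_i$ is the ramp that rises from $0$ to $1$ on the $i$th of $M$ equal subintervals. So this signature map is a submersion at $\mathbf x$ into the coset $G_0\exp(e_0/2)$.

The map is polynomial in $\mathbf x$, and its coefficients depend continuously on the $\varrho_i$ in total variation. It therefore remains a submersion when the $\varrho_i$ are replaced by sufficiently close smooth functions vanishing on $[0,1/2]$. Let $g'$ be its value at $\mathbf x$, and put $g_*=\exp(e_0/2)g'$. Since $G_0$ is normal, $g\mapsto\exp(-e_0/2)gg_*$ maps $G_0$ into the coset and sends $1$ to $g'$. Composing it with a local section of the submersion gives $\Upsilon$.
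\end{proof}

We now construct $X=W+Y$. The signal $Y$ is supported on $[1/2,1]$, and the independent nuisance $W$ is supported on $[0,1/2]$. It suffices to bound the integral defining $\mc V_\alpha$ by some constant. Indeed, multiplying $X$ by a small number leaves $\Q$ unchanged and multiplies each signature coordinate by a nonzero constant.

\paragraph{Step 1: The signal and the label.}
Let $\eta$ be a uniform random sign. Let $\Gamma$ be an independent element of $G_0$ with a density with respect to Haar measure. Choose $a>0$, and then the support of $\Gamma$ around $1$, so small that
\[
\exp(\pm a\Lambda)\Gamma\in O,\qquad|\langle w,\Gamma g_*-g_*\rangle|\le a/2 .
\]
Put $Y=\Upsilon(\exp(a\eta\Lambda)\Gamma)$. Setting $e_0=0$ is an algebra homomorphism, and $\Lambda$ has degree $p$. Hence $J(Y)=a\eta+\langle w,\Gamma g_*\rangle$. Given all the other variables, draw $y$ with log-odds
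\[
\beta\big(J(Y)-\langle w,g_*\rangle\big).
\]
These log-odds have the sign of $\eta$ and modulus at least $a\beta/2$. We take $\beta>0$ so large that
\begin{equation}\label{eq:flip}
\Prob\big(y\ne1\{\eta=1\}\big)\le\varepsilon/2 .
\end{equation}

\paragraph{Step 2: The nuisance.}
Put $N_\nu=2^{\nu!}$, so that $N_{\nu+1}=N_\nu^{\nu+1}$. We use one block for each $\nu\ge\nu_0$, where $\nu_0$ is large. The constants below do not depend on $\nu_0$. Block $\nu$ has a marker window $M_\nu$ and a loop window $I_\nu$:
\[
M_\nu=[1/N_\nu,\,2/N_\nu],\qquad I_\nu=[2/N_{\nu+5},\,3/N_{\nu+5}].
\]
All these windows have disjoint interiors.

The blocks are independent. Block $\nu$ consists of the variables of Section~\ref{sec:ex} with $N=N_\nu$, together with an independent Bernoulli variable $b_\nu$ of mean $q_\nu=\nu^{-2}$. Put $h_\nu=\nu^{-2}(\log N_{\nu+5})^{-\alpha}$. Let $f_\iota$ be $h_\nu\mc Wg_\iota$, moved affinely to $I_\nu$ and extended by zero.

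Divide $M_\nu$ into $2N_\nu$ equal cells, one for each positive $\iota=(k,l)$. Let $\varphi_\iota$ be an affine copy of a fixed smooth bump, positive on the open cell and zero elsewhere. Put $u_\iota=c_kN_{\nu+1}^{-1}\varphi_\iota e_1$. For negative $\iota$ put $u_\iota=0$. Define
\[
W^\nu=\rho_\nu\sum_\iota\xi_\iota(u_\iota+b_\nu f_\iota),\qquad W=\sum_{\nu\ge\nu_0}W^\nu,
\]
with constants $\rho_\nu\in[1/2,1]$ to be chosen in Step~3.

On $M_\nu$, the $m$th derivative of $W$ is at most $C_mN_\nu^{2m}/N_{\nu+1}$, which is summable in $\nu$. Almost surely only finitely many $b_\nu$ are nonzero. Hence $W$ is smooth.

On $I_\nu$, the path $W$ traverses $\rho_\nu b_\nu h_\nu\mc WZ$. Its length there is at most $Ch_\nu$, and its speed is at most $CN_\nu N_{\nu+5}$. So this window contributes at most $C\nu^{-2}$ to the integral defining $\mc V_\alpha$. The whole integral for $X$ is therefore bounded by a constant.

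The marker windows carry loops along a line, and $J(Z)=0$. By Lemma~\ref{lem:filter}(c), the signature of $W$ without time is $1$ on every window. By \eqref{eq:pert} this passes to the infinite concatenation, so $S_P(W)=1$ and $J(X)=J(Y)$. Thus model \eqref{eq:model} holds at order $p$.

The truncation $\bS_{p-1}(X)$ is independent of $\eta$, whereas the log-odds have the sign of $\eta$. So the model holds at no lower order. By \eqref{eq:flip}, the Bayes error is at most $\varepsilon/2$. Linear interpolants of a smooth path converge in total variation, and the log-odds are bounded away from zero. Part (1) follows.

\paragraph{Step 3: The covariance.}
By Lemmas~\ref{lem:loop}(a) and~\ref{lem:filter}(b), all the functions $u_\iota$ and $f_\iota$ of all the blocks are mutually orthogonal. We have $N_\nu^{-2}/2\le|c_k|\le1$. Hence, for $\nu_0$ large,
\[
\|f_\iota\|_{L^2}^2\le C/N_{\nu+5}\quad\text{for all }\iota,\qquad \|u_\iota\|_{L^2}^2\ge4N_{\nu+1}^{-3}\quad\text{for positive }\iota .
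\]
Both norms are proportional to $|c_k|$. So the ratio $s=\|f_\iota\|_{L^2}/\|u_\iota\|_{L^2}\le1$ is the same for all positive $\iota$ in the block.

The covariance operator of $X$ is the orthogonal sum of the covariance of $Y$, which has finite rank, and one operator for each pair $(\nu,\iota)$. For negative $\iota$, this operator has a single nonzero eigenvalue, which is at most $C/N_{\nu+5}$. For positive $\iota$, its matrix in the normalized basis $u_\iota,f_\iota$ is
\[
\rho_\nu^2\|u_\iota\|_{L^2}^2\begin{pmatrix}1&q_\nu s\\q_\nu s&q_\nu s^2\end{pmatrix}.
\]
The larger eigenvalue, which we call \emph{leading}, is at least $N_{\nu+1}^{-3}$. The other is at most $C/N_{\nu+5}$. The leading eigenvector is $(1,m)$, where $m\in[0,1]$ does not depend on $\iota$. Its score is therefore a multiple of $\vartheta\xi_\iota$, with $\vartheta=1+b_\nu sm\in[1,2]$.

Choose the $\rho_\nu$ successively so that different blocks share no nonzero eigenvalue. At each stage this excludes only finitely many values.

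\paragraph{Step 4: The form of the reconstruction.}
Let $H_\nu$ be the span of the variables $b_\nu\xi_\iota$ and $(1-b_\nu)\xi_\iota$ of block $\nu$. These spaces are orthogonal to one another and to all functions of $Y$. We claim that, for large $K$, both schemes satisfy
\begin{equation}\label{eq:split}
\Q Y=Y,\qquad\Q H_\nu\subset H_\nu\ \text{ for all }\nu,\qquad\Q H_\nu=0\ \text{ for all but finitely many }\nu .
\end{equation}
For FPCA, all nonzero eigenvalues of $Y$ eventually exceed the $K$th eigenvalue. The one eigenspace that may be split then lies in a single block. For kriging, each observed coordinate lies in one $H_\nu$ or is a coordinate of $Y$. Moreover, evaluation on a fine enough grid is injective on the finite-dimensional space $\mc Y$. This proves \eqref{eq:split}.

A unit vector of $H_\nu$ is bounded pointwise by $q_\nu^{-1/2}(\sum_\iota\xi_\iota^2)^{1/2}\le4\nu\sqrt{N_\nu}\le N_\nu$. So $|\Q\xi_\iota|\le N_\nu$ and $|\Q(b_\nu\xi_\iota)|\le N_\nu$. Write $\wh X_K=\wh W+Y$. On $M_\nu$, the path $\wh W$ is a loop along $e_1$ of length at most $CN_\nu^2/N_{\nu+1}\le1/N_\nu$. On $I_\nu$ it traverses
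\[
\rho_\nu h_\nu\mc W\wh Z_\nu,\qquad\text{where }\wh Z_\nu=\sum_\iota\Q(b_\nu\xi_\iota)\,g_\iota .
\]
This loop has length at most $CN_\nu^2$. Its signature is $\exp(T_\nu\Lambda)$, with $T_\nu=(\rho_\nu h_\nu)^pJ(\wh Z_\nu)$. By \eqref{eq:split}, $T_\nu$ depends only on block $\nu$. Putting $T=\sum_\nu T_\nu$, we obtain
\begin{equation}\label{eq:J}
J(\wh X_K)=J(X)+T .
\end{equation}

\paragraph{Step 5: One block is half reconstructed.}
Define $\nu=\nu(K)$ by $N_{\nu+2}\le K<N_{\nu+3}$, and let $K$ be large.

Consider FPCA first. The trace of the covariance is bounded, so at most $CN_{\nu+1}^3\le K$ eigenvalues are at least $N_{\nu+1}^{-3}$. Hence all leading eigenvalues of block $\nu$ are kept. Its other eigenvalues are at most $C/N_{\nu+5}<N_{\nu+4}^{-3}$. They lie below the $2N_{\nu+3}>K$ leading eigenvalues of block $\nu+3$, so none of them is kept. Thus $\Q H_\nu$ is spanned by the variables $\vartheta\xi_\iota$ with $\iota$ positive.

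For kriging, each cell of $M_\nu$ has length $1/(2N_\nu^2)>1/K$, so its interior contains a grid point. The window $I_\nu$ lies in $(0,K^{-2})$ and contains none. The same description of $\Q H_\nu$ therefore holds, with $\vartheta=1$.

In both cases,
\[
\wh Z_\nu=\Theta Z^+,\qquad\Theta=\frac{\vartheta\,\E[b_\nu\vartheta]}{\E\vartheta^2}\ge\frac{q_\nu}4 .
\]
By Lemma~\ref{lem:loop}(c),
\[
T=R^pD_K+T',\qquad D_K=(\rho_\nu h_\nu\Theta)^pD,\qquad T'=\sum_{\mu\ne\nu}T_\mu,
\]
and $R$ is independent of $(D_K,T')$. We have $\log N_\nu\le\log K\le\log N_{\nu+5}\le(\nu+5)^5\log N_\nu$ and $\nu=(\log N_\nu)^{o(1)}$. The same lemma therefore gives
\[
|D_K|/(\log K)^{\kappa'}\to\infty\quad\text{in probability, for every }\kappa'<\kappa .
\]

The variable $R^p$ has a fixed density. So the probability that it lies in an interval tends to zero uniformly with the length of the interval, and its law is continuous under translation in total variation distance $d_{\rm TV}$. Conditioning on $(D_K,T')$ and using $\kappa>0$, we conclude that
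\begin{equation}\label{eq:diffuse}
|T|/(\log K)^{\kappa'}\to\infty\ \text{ in probability},\qquad d_{\rm TV}(T+a,\,T-a)\to0 .
\end{equation}
Also $\|\wh X_K\|_\infty\ge c\,h_\nu q_\nu R\log N_\nu\to\infty$ in probability, since $\alpha<1$. Together with \eqref{eq:J}, this proves part (3).

\paragraph{Step 6: The coordinates that involve time.}
We claim that
\begin{equation}\label{eq:v}
\bS_P(\wh W|_{[0,1/2]})=\exp(T\Lambda)\,v\,\exp(e_0/2),\qquad v\in G_0,\quad\|v-1\|\le C/N_{\nu_0}.
\end{equation}
For each $\mu\ge\nu_0$, let $t_\mu=3/N_{\mu+5}$ be the right endpoint of $I_\mu$, and put
\[
v_\mu=\exp\Big(-\sum_{\mu'\ge\mu}T_{\mu'}\Lambda\Big)\,\bS_P(\wh W|_{[0,t_\mu]}).
\]
The interval $[t_{\mu+1},t_\mu]$ consists of a stretch on which $\wh W=0$, the window $M_{\mu+5}$ and the window $I_\mu$. Over the first two, the augmented path has length at most $Ct_\mu$. By \eqref{eq:pert} and Step~4, $\|\exp(\pm T_\mu\Lambda)\|\le CN_\mu^{2P}$, and adding time on $I_\mu$ changes the signature by at most $Ct_\mu N_\mu^{2P}$. Hence
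\[
\bS_P(\wh W|_{[t_{\mu+1},t_\mu]})=\exp(T_\mu\Lambda)+E_\mu,\qquad\|E_\mu\|\le Ct_\mu N_\mu^{2P}.
\]
Chen's identity now gives
\[
v_\mu-1=e^{-T_\mu\Lambda}(v_{\mu+1}-1)e^{T_\mu\Lambda}+e^{-T_\mu\Lambda}v_{\mu+1}E_\mu .
\]
If $\|v_{\mu+1}-1\|\le1/N_{\mu+1}$ and $\nu_0$ is large, it follows that
\[
\|v_\mu-1\|\le CN_\mu^{4P}\big(N_{\mu+1}^{-1}+t_\mu\big)\le1/N_\mu .
\]
By \eqref{eq:split}, $v_\mu=\exp(t_\mu e_0)$ for all large $\mu$, and this satisfies the same bound. Downward induction gives $\|v_{\nu_0}-1\|\le1/N_{\nu_0}$.

On $[t_{\nu_0},2/N_{\nu_0}]$ there are only five marker windows, so the augmented path has length at most $C/N_{\nu_0}$. After that time $\wh W=0$. This proves the bound in \eqref{eq:v}. The time increment of $v$ is zero, so $v\in G_0$.

\paragraph{Step 7: The label is hidden.}
By \eqref{eq:v} and Lemma~\ref{lem:section},
\[
\bS_P(\wh X_K)=\exp(T\Lambda)\,v\,\exp(a\eta\Lambda)\,\Gamma g_*,
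\]
where $(T,v)$ is independent of $(\eta,\Gamma)$. The variables $\exp(\pm a\Lambda)\Gamma$ have densities on $G_0$, and left translation is continuous in $L^1(G_0)$. We may therefore fix $\nu_0$ so large that left multiplication by any $v$ as in \eqref{eq:v} changes either law by at most $\varepsilon/3$ in total variation.

Deleting $v$ from the display leaves $\exp((T+a\eta)\Lambda)\Gamma g_*$. Let $\pi_\pm$ be the law of $\bS_P(\wh X_K)$ given $\eta=\pm1$. Conditioning on $(T,v)$ and then using \eqref{eq:diffuse}, we obtain
\[
d_{\rm TV}(\pi_+,\pi_-)\le2\varepsilon/3+d_{\rm TV}(T+a,\,T-a)\le\varepsilon
\]
for all large $K$. Every measurable function of $\bS_P(\wh X_K)$ thus differs from $1\{\eta=1\}$ with probability at least $(1-\varepsilon)/2$. By \eqref{eq:flip}, it differs from $y$ with probability at least $1/2-\varepsilon$. This proves part (2). \qed

\end{document}
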